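# Knowledge Distillation Bounds from a Single Supermartingale

Claude

*Autonomous unpublished manuscript*

## Abstract

Dao, Kamath, Syrgkanis and Mackey (2021) bound the error of a distilled student by a critical radius term plus the error of the teacher. Their proof imports a localized concentration lemma, which in turn rests on Talagrand's inequality for empirical processes. We give an elementary proof that imports no concentration result. We reveal the training points one at a time and give triple weight to those not yet revealed. The inequality $e^u\le 3u+(1-u)^2$ then produces the required supermartingale in one line. This yields the guarantees for both vanilla and cross-fitted, loss-corrected distillation, under the original hypotheses and with explicit constants. With a different weight, the same argument proves Bousquet's inequality with its exact constants.

## 1 Introduction

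In knowledge distillation (KD), a small student is fitted to the class probabilities predicted by a large teacher (Bucila et al., 2006; Hinton et al., 2015). Dao et al. (2021) treat the teacher as an estimate of a nuisance function, the Bayes class probabilities. Their main theorem (their Thm. 1) gives a fast rate for the student even when student and teacher share a training set. Their Thm. 5 is its counterpart for cross-fitting and loss correction.

Both theorems combine a short convexity calculation with a uniform deviation bound that adapts to the variance of each loss difference. The deviation bound holds nearly all of the difficulty, and it is customarily quoted.

We prove it directly. In Sec. 3 we state the main theorem with explicit constants and identify the constant hidden by the original $O(\cdot)$. In Sec. 4 we give the two lemmas behind it and show that they also cover cross-fitting. The complete proof of the main theorem consists of Apps. A, C and D. Beyond calculus and conditioning, it uses only the inequalities of Jensen, Markov and Cauchy–Schwarz.

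**Related work.** Dao et al. invoke Foster and Syrgkanis (2019, Lem. 11), which follows Wainwright (2019, Ch. 14) in combining Talagrand's inequality with contraction and peeling. For star-shaped classes, rescaling can replace peeling (Bartlett et al., 2005), and we use that device. The recent treatment of learning with nuisance components by van der Laan (2026) follows Bartlett et al. and quotes Bousquet's form of Talagrand's inequality. Kanade et al. (2022) replace that inequality by a bound for offset processes, which they obtain from an exponential Efron–Stein inequality. Each of these routes rests on a substantial concentration theorem.

Talagrand (1996) derived his inequality from an abstract concentration result on product spaces. The usual proofs today use the entropy method (Ledoux, 1996; Massart, 2000; Rio, 2002; Bousquet, 2002). They tensorize entropy, derive a modified logarithmic Sobolev inequality, and integrate a differential inequality for the Laplace transform. Panchenko (2003) instead reduces to Talagrand's concentration theorem on the discrete cube, and Samson (2007) tensorizes infimum-convolution inequalities. We need none of these results.

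Closest to our argument is the work of Marchina (2019, 2021), who studies the Doob martingale of the supremum through comparison inequalities. Bounding an increment from below by a leave-one-out maximizer is an idea found there and in Rio (2002) and Bousquet (2002). Potentials that complete the observed data with a scaled random future are used in online learning by Rakhlin et al. (2012). Our contribution is the observation that scaling the future pays for the awkward part of each increment's variance, so that the induction closes at once. We are not aware of an earlier proof along these lines. The convexity calculation in App. A is that of Dao et al. and Foster and Syrgkanis, and we reprove it.

## 2 Distillation Background

The data $Z_i=(X_i,Y_i)$, $i\in[n]$, are i.i.d. with law $P$. Each label $Y_i\in\{e_1,\dots,e_k\}$ is one-hot, and $p_0(x)=\mathbb E[Y\mid X=x]$. A loss $\ell(z;\phi,\pi)$ compares a student output $\phi\in\mathbb R^k$ with a vector of probabilities $\pi$. The target $f_0$ minimizes
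$$L_D(f,p_0)=\mathbb E[\ell(Z;f(X),p_0(X))]$$
over a student class $\mathcal F$. We write $Pg$ for the integral of $g$ and $P_ng$ for its sample average. When $g$ depends on the data, $P$ and all norms integrate over a fresh point only.

**Vanilla KD.** A teacher $\hat p$ is selected from a class $\mathcal P$ using the training data. The student $\hat f$ minimizes $\frac1n\sum_i\ell(Z_i;f(X_i),\hat p(X_i))$ over $\mathcal F$ on the same data.

**Enhanced KD.** For a matrix-valued function $\gamma$, the corrected loss is
$$\ell_\gamma(z;\phi,\pi)=\ell(z;\phi,\pi)+(y-\pi)^\top\gamma(x)\phi .$$
The indices are split into $B$ fixed folds $I_t$ of equal size, and $(\hat p^{(t)},\hat\gamma^{(t)})$ is fitted without fold $t$. The student minimizes $\frac1n\sum_t\sum_{i\in I_t}\ell_{\hat\gamma^{(t)}}(Z_i;f(X_i),\hat p^{(t)}(X_i))$ over $\mathcal F$.

**Conventions.** We keep the regularity conventions implicit in Dao et al. The minimizers exist, $\ell$ has the continuous derivatives used below, and $L_D$ may be differentiated under the expectation. Suprema of empirical processes may be computed over countable subclasses. We take $\zeta\in(0,1)$ and ignore the trivial case in which every $f\in\mathcal F$ equals $f_0$ almost surely.

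## 3 Distillation Bounds with Explicit Constants

**Technical definitions.** Let $\|f\|_{2,q}=(\mathbb E\|f(X)\|_2^q)^{1/q}$ and $[\nabla_{\phi\pi}\ell]_{ij}=\partial^2\ell/\partial\phi_j\partial\pi_i$. Define
$$\gamma_{f,p}(x)=\int_0^1\mathbb E\big[\nabla_{\phi\pi}\ell\big(Z;f(X),up(X)+(1-u)p_0(X)\big)\,\big|\,X=x\big]\,du .$$
We abbreviate the loss difference and the teacher bias by
$$g_{f,p,\gamma}(z)=\ell_\gamma(z;f(x),p(x))-\ell_\gamma(z;f_0(x),p(x)),\qquad b(p,\gamma)=\|(\gamma_{f_0,p}-\gamma)^\top(p-p_0)\|_{2,2}.$$

**Critical radius.** For a class $\mathcal G$ of functions with values in $[-H,H]$ and independent uniform signs $\xi_i$, put
$$\mathcal R_m(\delta;\mathcal G)=\mathbb E\sup_{g\in\mathcal G:\ \|g\|_2\le\delta}\ \frac1m\sum_{i=1}^m\xi_ig(Z_i).$$
The critical radius at sample size $m$ is the least $\delta>0$ with $\mathcal R_m(\delta;\mathcal G)\le\delta^2/H$.

**Theorem 1 (Vanilla KD bound).** *Assume the following.*

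- *$\mathcal F$ is convex, and $\|f-f_0\|_{2,4}\le C\|f-f_0\|_{2,2}$ for all $f\in\mathcal F$.*
- *$\ell$ is $\sigma$-strongly convex in $\phi$, and $\|\nabla_\phi\ell(z;f(x),\hat p(x))\|_2\le\mu(z)$ for all $f\in\mathcal F$.*
- *The class $\mathcal G=\{r\,g_{f,p,0}:f\in\mathcal F,\ p\in\mathcal P,\ r\in[0,1]\}$ takes values in $[-H,H]$ and has critical radius at most $\delta_n$ at sample size $n$.*

*Set*
$$b=\|\gamma_{f_0,\hat p}^\top(\hat p-p_0)\|_{2,2},\qquad \varepsilon=\frac{\delta_n}{H}+\sqrt{\frac{\log(1/\zeta)}n},\qquad\delta_{n,\zeta}=\delta_n+\sqrt{\frac{\log(1/\zeta)}n}.$$
*With probability at least $1-\zeta$, the Vanilla KD student satisfies*
$$\|\hat f-f_0\|_{2,2}^2\le\frac{392\,\varepsilon^2C^2\|\mu\|_4^2+8b^2}{\sigma^2}+\frac{28H\varepsilon^2}{\sigma}.\tag{1}$$
*On the same event, with $\kappa=\max\{1,\ 1/H,\ \sigma/(C^2H\|\mu\|_4^2)\}$,*
$$\|\hat f-f_0\|_{2,2}^2\le\frac1{\sigma^2}\Big(420\,\kappa^4\,\delta_{n,\zeta}^2\,C^2H^2\|\mu\|_4^2+8b^2\Big).\tag{2}$$

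The proof is in App. A. Inequality (2) is Thm. 1 of Dao et al., with their constants $c_0=c_1=1$ and their $O(\cdot)$ written out. Their choice $\mu(z)=\sup_\phi\|\nabla_\phi\ell(z;\phi,\hat p(x))\|_2$ is allowed. As in their paper, the ratio condition can be dropped if $C\|\mu\|_4$ is replaced by $\|\mu\|_\infty$.

**The scale of the loss.** Multiplying $\ell$ by a positive constant changes neither the student nor (1), but it does change $\delta_{n,\zeta}^2H^2$. The original $O(\cdot)$ therefore presumes a loss that is not vanishingly small, and $\kappa$ records this. We have $\kappa=1$ when $H\ge1$ and $\sigma\le C^2H\|\mu\|_4^2$. The original proof uses the latter condition tacitly, up to a constant, when its last step absorbs a term $H\delta_{n,\zeta}^2$. The next result, proved in App. B, shows that no strength is lost through $\kappa$.

**Proposition 2 (Impact of the loss scale).**

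1. *Let $s=\sigma\sup_{f\in\mathcal F}\|f-f_0\|_{2,2}^2$. Under the hypotheses of Thm. 1, $\kappa\le\max\{1,12/s,48/s^2\}$. Thus $\kappa=O(1)$ uniformly in $n,\zeta,C,H$, the teacher and the teacher class.*
2. *Inequality (2) is false if $420\kappa^4$ and $8$ are replaced by any universal constants. This remains so with $H=1$ and with $\delta_{n,\zeta}=\delta_n+c_0\sqrt{\log(c_1/\zeta)/n}$ for any universal $c_0,c_1$.*

## 4 Simplifying the Analysis

### 4.1 Replacing Talagrand's inequality with a supermartingale

The following lemma supplies all the concentration we need.

**Lemma 3 (Tripling lemma).** *Let $\mathcal H$ be a countable class of functions with $Ph=0$, $|h|\le1$ and $Ph^2\le v$. Then $S=\sup_{h\in\mathcal H}\sum_{i=1}^mh(Z_i)$ satisfies*
$$\mathbb Ee^{S}\le e^{3\,\mathbb ES+mv}.$$

The statement is a consequence of Bousquet's inequality. Our point is its direct proof, given in App. C.

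The idea is as follows. Adding one observation changes a supremum by an amount $D$ whose second moment is at most $v+2\,\mathbb ED$. Its logarithmic exponential moment is therefore at most $3\,\mathbb ED+v$. By convexity, the same observation with weight three changes the supremum by at least $3D$. So we start every observation at weight three and lower its weight to one when it is revealed. Each step then costs only $v$.

### 4.2 Localizing with a single radius

Call $\mathcal G$ star-shaped if $rg\in\mathcal G$ whenever $g\in\mathcal G$ and $r\in[0,1]$. One application of Lemma 3 gives the uniform deviation bound, as shown in App. D.

**Lemma 4 (Localized deviations).** *Let $\mathcal G$ be star-shaped, with values in $[-H,H]$ and critical radius at most $\delta$ at sample size $m$. Put $\varepsilon=\delta/H+\sqrt{\log(1/\zeta)/m}$. With probability at least $1-\zeta$,*
$$(P-P_m)g\le7\varepsilon\|g\|_2+7H\varepsilon^2\qquad\text{for all }g\in\mathcal G.$$

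### 4.3 Covering cross-fitting and loss correction

Applying Lemma 4 within each fold removes the teacher class from the bound.

**Theorem 5 (Enhanced KD bound).** *Let $\mathcal F$ be as in Thm. 1. Assume that almost surely, for every $t\in[B]$:*

- *$\ell_{\hat\gamma^{(t)}}(z;\phi,\hat p^{(t)}(x))$ is $\sigma$-strongly convex in $\phi$, and its $\phi$-gradient at $f(x)$ has norm at most $\mu(z)$ for all $f\in\mathcal F$.*
- *The class $\mathcal G_t=\{r\,g_{f,\hat p^{(t)},\hat\gamma^{(t)}}:f\in\mathcal F,\ r\in[0,1]\}$ takes values in $[-H,H]$ and has critical radius at most $\delta_{n/B}$ at sample size $n/B$.*

*With probability at least $1-\zeta$, the Enhanced KD student satisfies (1) and (2) with*
$$b^2=\frac1B\sum_{t=1}^Bb(\hat p^{(t)},\hat\gamma^{(t)})^2,\qquad\varepsilon=\frac{\delta_{n/B}}H+\sqrt{\frac{B\log(B/\zeta)}n},$$
*and with $\delta_{n/B,\zeta/B}$ in place of $\delta_{n,\zeta}$.*

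The proof is in App. E. This gives Thm. 5 of Dao et al. Their bound has a further nonnegative fourth-moment term, which is not needed because $\mu$ already bounds the gradient of the corrected loss.

## 5 Conclusion

The fast-rate guarantees for vanilla and enhanced distillation follow from one supermartingale, one rescaling and strong convexity. Lemmas 3 and 4 make no reference to distillation, so they apply equally to other localized analyses with bounded losses. App. F shows that the method also recovers Bousquet's constants. We do not know whether a similar reweighting gives comparably sharp bounds for the lower tail of a supremum.

## References

P. L. Bartlett, O. Bousquet and S. Mendelson. Local Rademacher complexities. *Ann. Statist.* 33, 2005.

O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Acad. Sci. Paris, Ser. I* 334:495–500, 2002.

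C. Bucila, R. Caruana and A. Niculescu-Mizil. Model compression. *KDD*, 2006.

T. Dao, G. M. Kamath, V. Syrgkanis and L. Mackey. Knowledge distillation as semiparametric inference. *ICLR*, 2021. arXiv:2104.09732.

D. J. Foster and V. Syrgkanis. Orthogonal statistical learning. arXiv:1901.09036, 2019. Lemma numbering as cited by Dao et al.

G. Hinton, O. Vinyals and J. Dean. Distilling the knowledge in a neural network. arXiv:1503.02531, 2015.

V. Kanade, P. Rebeschini and T. Vaškevičius. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461, 2022.

M. Ledoux. On Talagrand's deviation inequalities for product measures. *ESAIM Probab. Statist.* 1:63–87, 1996.

A. Marchina. About the rate function in concentration inequalities for suprema of bounded empirical processes. *Stochastic Process. Appl.* 129, 2019.

A. Marchina. Concentration inequalities for suprema of unbounded empirical processes. *Ann. Henri Lebesgue* 4:831–861, 2021.

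P. Massart. About the constants in Talagrand's concentration inequalities for empirical processes. *Ann. Probab.* 28:863–884, 2000.

D. Panchenko. Symmetrization approach to concentration inequalities for empirical processes. *Ann. Probab.* 31:2068–2081, 2003.

A. Rakhlin, O. Shamir and K. Sridharan. Relax and randomize: from value to algorithms. *NeurIPS*, 2012.

E. Rio. Une inégalité de Bennett pour les maxima de processus empiriques. *Ann. Inst. H. Poincaré Probab. Statist.* 38, 2002.

P.-M. Samson. Infimum-convolution description of concentration properties of product probability measures, with applications. *Ann. Inst. H. Poincaré Probab. Statist.* 43, 2007.

M. Talagrand. New concentration inequalities in product spaces. *Invent. Math.* 126, 1996.

L. van der Laan. A researcher's guide to empirical risk minimization. arXiv:2602.21501, 2026.

M. J. Wainwright. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint.* Cambridge University Press, 2019.

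## A Proof of Thm. 1: Vanilla KD bound

**Two deterministic bounds.** We allow a general $\gamma$ so that App. E can reuse this step. Fix $f\in\mathcal F$, $p$ and $\gamma$, and write $g=g_{f,p,\gamma}$, $\Delta=f-f_0$ and $d=\|\Delta\|_{2,2}$. Suppose that $\ell_\gamma(z;\cdot,p(x))$ is $\sigma$-strongly convex, with gradient norm at most $\mu(z)$ at all student outputs. We claim that
$$Pg\ge\frac\sigma2d^2-b(p,\gamma)\,d\qquad\text{and}\qquad\|g\|_2\le C\|\mu\|_4\,d.\tag{3}$$

Strong convexity gives
$$g(z)\ge\langle\nabla_\phi\ell_\gamma(z;f_0(x),p(x)),\Delta(x)\rangle+\frac\sigma2\|\Delta(x)\|_2^2 .$$
Integrate $\nabla_{\phi\pi}\ell$ along the segment from $p_0$ to $p$, and use $\mathbb E[Y\mid X]=p_0(X)$. With the argument $X$ suppressed, this gives
$$\mathbb E[\nabla_\phi\ell_\gamma(Z;f_0,p)\mid X]=\mathbb E[\nabla_\phi\ell(Z;f_0,p_0)\mid X]+(\gamma_{f_0,p}-\gamma)^\top(p-p_0).$$
Take the inner product with $\Delta(X)$ and average over $X$. The first term on the right becomes the right derivative of $u\mapsto L_D(f_0+u\Delta,p_0)$ at $0$. It is nonnegative because $f_0$ is optimal in the convex set $\mathcal F$. The second term is at least $-b(p,\gamma)d$ by Cauchy–Schwarz. This proves the first bound in (3).

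The segment from $f_0$ to $f$ lies in $\mathcal F$, so $|g(z)|\le\mu(z)\|\Delta(x)\|_2$. Cauchy–Schwarz and the ratio condition give $\|g\|_2\le\|\mu\|_4\|\Delta\|_{2,4}\le C\|\mu\|_4d$. Without the ratio condition we still have $\|g\|_2\le\|\mu\|_\infty d$.

**Bounding the student error.** The class $\mathcal G$ is star-shaped and does not depend on the data. The event of Lemma 4 covers all its members, including $g=g_{\hat f,\hat p,0}$. By the definition of $\hat f$ we have $P_ng\le0$. On that event, (3) therefore gives, with $d=\|\hat f-f_0\|_{2,2}$,
$$\frac\sigma2d^2-bd\le Pg\le(P-P_n)g\le7\varepsilon C\|\mu\|_4\,d+7H\varepsilon^2 .$$
That is,
$$\frac\sigma2d^2\le Ad+7H\varepsilon^2,\qquad A=b+7\varepsilon C\|\mu\|_4.\tag{4}$$
Since $Ad\le\sigma d^2/4+A^2/\sigma$ and $A^2\le2b^2+98\varepsilon^2C^2\|\mu\|_4^2$, we obtain (1).

Finally, the definition of $\kappa$ gives
$$\varepsilon\le\kappa\,\delta_{n,\zeta}\le\kappa^2H\delta_{n,\zeta}\qquad\text{and}\qquad\frac{H\varepsilon^2}\sigma\le\frac{\kappa^3\,\delta_{n,\zeta}^2C^2H^2\|\mu\|_4^2}{\sigma^2}.$$
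Substituting these into (1) proves (2). ∎

## B Proof of Prop. 2: Impact of the loss scale

**Part 1.** For $f\in\mathcal F$, apply strong convexity first to the gradients at $f$ and $f_0$, and then at their midpoint:
$$\sigma\|f(x)-f_0(x)\|_2\le2\mu(z),\qquad\frac\sigma4\|f(x)-f_0(x)\|_2^2\le g_{f,\hat p,0}(z)-2g_{(f+f_0)/2,\hat p,0}(z)\le3H.$$
Hence $\sigma s\le4\|\mu\|_4^2$ and $s\le12H$. Also $C\ge1$ by Jensen's inequality. It follows that $1/H\le12/s$ and $\sigma/(C^2H\|\mu\|_4^2)\le48/s^2$. The same argument, applied to any one fold, bounds $\kappa$ in Thm. 5.

**Part 2.** Let $X$ be uniform on $n^2$ points, and let $p_0\equiv(\frac12,\frac12)$ and $p_1=(\frac14,\frac34)$. Let $\mathcal P$ consist of all maps into $\{p_0,p_1\}$. The teacher outputs $p_1$ at the training inputs and $p_0$ elsewhere. Let $\mathcal F$ be the constant functions with values in $[-2,0]^2$, and take
$$\ell(z;\phi,\pi)=\frac\sigma2\|\phi-\log\pi\|_2^2,\qquad\sigma=\frac1{4n}.$$
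Every $g\in\mathcal G$ has $|g|\le4\sigma=1/n$. The hypotheses of Thm. 1 thus hold with $H=C=1$, $\mu^2\equiv8\sigma^2$ and $\delta_n=n^{-1/2}$.

Here $f_0=\log p_0$ and $\hat f=\log p_1$, so the student error is a positive constant independent of $n$. The training inputs have total mass at most $1/n$, so
$$b^2/\sigma^2=\|\log\hat p-\log p_0\|_{2,2}^2=O(1/n).$$
With universal constants and $\zeta$ fixed, the right side of (2) would be $O(1/n)$, a contradiction for large $n$. ∎

## C Proof of Lemma 3: Tripling lemma

By monotone convergence we may assume that $\mathcal H$ is finite. For $0\le i\le m$, define
$$V_i=\mathbb E\Big[\max_{h\in\mathcal H}\Big\{\sum_{j\le i}h(Z_j)+3\sum_{j>i}h(Z_j)\Big\}\ \Big|\ Z_1,\dots,Z_i\Big].$$
Then $V_0=3\,\mathbb ES$ and $V_m=S$. It suffices to show that $e^{V_i-iv}$ is a supermartingale.

Fix $i\ge1$ and condition on $Z_1,\dots,Z_{i-1}$. Let $\mathbb E'$ integrate over $Z_{i+1},\dots,Z_m$. Leave out the $i$th point by setting
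$$W(h)=\sum_{j<i}h(Z_j)+3\sum_{j>i}h(Z_j),$$
and let $h^*$ maximize $W$, with ties broken in a fixed order. Put
$$M=\mathbb E'W(h^*),\qquad a(z)=\mathbb E'h^*(z),\qquad D_w(z)=\mathbb E'\max_h\{W(h)+w\,h(z)\}-M.$$
By independence, $V_i=M+D_1(Z_i)$ and $V_{i-1}=M+PD_3$. We use three facts.

- $3D_1\le D_3$, because $w\mapsto D_w(z)$ is convex and vanishes at $0$.
- $-1\le a\le D_1\le1$, because $h^*$ is a candidate in the maximum and $|h|\le1$.
- $Pa=0$ and $Pa^2\le v$, by Fubini's theorem and Jensen's inequality.

For $|u|\le1$ we have $e^u\le1+u+u^2=3u+(1-u)^2$. Therefore
$$Pe^{D_1}\le P\big[3D_1+(1-D_1)^2\big]\le P\big[D_3+(1-a)^2\big]\le1+PD_3+v\le e^{PD_3+v}.\tag{5}$$
Multiplying by $e^M$ gives $\mathbb E[e^{V_i}\mid Z_1,\dots,Z_{i-1}]\le e^{V_{i-1}+v}$. ∎

## D Proof of Lemma 4: Localized deviations

Put $L=\log(1/\zeta)$ and $\rho=H\varepsilon\ge\delta$. Let $\mathcal G_\rho=\{g\in\mathcal G:\|g\|_2\le\rho\}$ and $T=\sup_{g\in\mathcal G_\rho}(P-P_m)g$.

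**The mean of $T$.** Let $Z_1',\dots,Z_m'$ be an independent copy of the sample. Jensen's inequality and the symmetry of each pair $(Z_i,Z_i')$ give the usual symmetrization bound
$$\mathbb ET\le\mathbb E\sup_{g\in\mathcal G_\rho}\frac1m\sum_i\xi_i\big(g(Z_i')-g(Z_i)\big)\le2\mathcal R_m(\rho;\mathcal G).$$
Let $\delta_*\le\delta$ be the critical radius. Multiplication by $\delta_*/\rho$ maps $\mathcal G_\rho$ into $\mathcal G_{\delta_*}$, so
$$\mathcal R_m(\rho;\mathcal G)\le\frac{\rho}{\delta_*}\,\mathcal R_m(\delta_*;\mathcal G)\le\frac{\rho\,\delta_*}H\le\varepsilon\delta .$$

**The tail of $T$.** Apply Lemma 3 to the functions $h=(Pg-g)/(2H)$ with $g\in\mathcal G_\rho$. Here $v=\varepsilon^2/4$ and $S=mT/(2H)$. By Markov's inequality, $S\le3\,\mathbb ES+mv+L$ with probability at least $1-\zeta$. On this event, since $\sqrt{L/m}\le\varepsilon$,
$$T\le6\varepsilon\delta+\frac{H\varepsilon^2}2+\frac{2HL}m\le6H\varepsilon\Big(\frac\delta H+\sqrt{\frac Lm}\Big)+\frac{H\varepsilon^2}2\le7\varepsilon\rho .$$

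**Rescaling.** If $\|g\|_2\le\rho$, then $(P-P_m)g\le T\le7H\varepsilon^2$. Otherwise $\rho g/\|g\|_2\in\mathcal G_\rho$, and so $(P-P_m)g\le T\|g\|_2/\rho\le7\varepsilon\|g\|_2$. ∎

## E Proof of Thm. 5: Enhanced KD bound

Let $P_{n,t}$ denote the average over fold $t$. Conditionally on $(\hat p^{(t)},\hat\gamma^{(t)})$, the star-shaped class $\mathcal G_t$ is fixed, and the $n/B$ points of the fold are i.i.d. with law $P$. Apply Lemma 4 with failure probability $\zeta/B$ and the critical radius of $\mathcal G_t$. The resulting bound only increases when that radius is replaced by $\delta_{n/B}$. By a union bound, all $B$ conclusions hold with probability at least $1-\zeta$.

On this event, let $g_t=g_{\hat f,\hat p^{(t)},\hat\gamma^{(t)}}$ and $d=\|\hat f-f_0\|_{2,2}$. By (3),
$$\frac\sigma2d^2-b(\hat p^{(t)},\hat\gamma^{(t)})\,d\le Pg_t\le P_{n,t}\,g_t+7\varepsilon C\|\mu\|_4\,d+7H\varepsilon^2 .$$
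Average over $t$. The definition of $\hat f$ gives $\sum_tP_{n,t}\,g_t\le0$, and Cauchy–Schwarz gives $\frac1B\sum_tb(\hat p^{(t)},\hat\gamma^{(t)})\le b$. We arrive at (4), from which (1) and (2) follow as in App. A. ∎

## F Extensions

### F.1 Recovering Bousquet's constants

The distillation bounds do not need this section. It shows that changing the weight $3$ gives the full inequality of Bousquet (2002).

**Theorem 6 (Bousquet's inequality).** *Let $\mathcal H$ be a countable class with $Ph=0$, $h\le1$ and $Ph^2\le v$, and let $S$ be as in Lemma 3. For every $\lambda>0$,*
$$\log\mathbb Ee^{\lambda(S-\mathbb ES)}\le(e^\lambda-1-\lambda)(mv+2\,\mathbb ES).$$

**Proof.** Put $\psi=e^\lambda-1-\lambda$ and $K=1+2\psi/\lambda$. Repeat App. C with weight $K$ in place of $3$. As before, $KD_1\le D_K$, $a\le D_1\le1$, $Pa=0$ and $Pa^2\le v$. The function $x\mapsto(e^x-1-x)/x^2$ is increasing, so for all $u\le1$,
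$$e^{\lambda u}\le1+\lambda u+\psi u^2=1-\psi+\lambda Ku+\psi(1-u)^2 .$$
In place of (5) we get
$$Pe^{\lambda D_1}\le1-\psi+\lambda PD_K+\psi P(1-a)^2\le e^{\lambda PD_K+\psi v}.$$
Thus $e^{\lambda V_i-i\psi v}$ is a supermartingale, and
$$\log\mathbb Ee^{\lambda S}\le\lambda K\,\mathbb ES+m\psi v=\lambda\,\mathbb ES+\psi\,(mv+2\,\mathbb ES).\qquad∎$$
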